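\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\maj}{maj}
\newcommand{\PNP}{\ensuremath{\mathrm{P}^{\mathrm{NP}}}}

\title{Convergence of Opinion Diffusion is \PNP-complete at Fan-in Two\\ and PSPACE-complete with One More Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study synchronous majority opinion diffusion on directed networks, where an agent facing a tie keeps its opinion. It is known to be PSPACE-complete to decide whether a given labelling converges, and also whether some labelling fails to converge. We determine where this hardness begins. If every agent has at most two influencers, the first problem is \PNP-complete and the second is NP-complete. If a single agent is allowed a third influencer, both are PSPACE-complete.
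\end{abstract}

\section{Introduction}

A basic model of opinion formation places agents on a directed graph and gives each a binary opinion. In every round, each agent changes its mind if more than half of its influencers disagree with it. The process may settle or it may oscillate forever, and one would like to know which before running it.

Chistikov, Lisowski, Paterson and Turrini (2020) considered two forms of this question. \textsc{Convergence} asks whether a given labelling settles. \textsc{Convergence guarantee} asks whether a given network has a labelling that does not. They proved both problems PSPACE-complete, and remarked that six influencers per agent are enough for their proof.

How far can this be pushed? Fan-in three is within reach of standard methods: $\maj(x,y,0)$ and $\maj(x,y,1)$ are \textsc{and} and \textsc{or}, and networks of these gates are universal (see R\'ios-Wilson and Theyssier 2022). That route spends an agent with three influencers on every gate. Fan-in two might seem to be enough as well, since an agent with two influencers already computes a majority of three opinions, one of them its own. We show that fan-in two behaves differently, and that one extra edge removes the difference.

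\paragraph{Our contribution.}
We obtain the following classification. All the hardness results hold for strongly connected networks.

\begin{center}
\begin{tabular}{lll}
\hline
Influencers per agent & \textsc{Convergence} & \textsc{Convergence guarantee}\\
\hline
at most one & in P & in P\\
at most two & \PNP-complete & NP-complete\\
at most two, except one agent with three & PSPACE-complete & PSPACE-complete\\
\hline
\end{tabular}
\end{center}

The first row is elementary. The last row strengthens both theorems of Chistikov et al. By the middle row, its exceptional agent cannot be dispensed with unless $\mathrm{PSPACE}=\PNP$.

The middle row also separates the two problems. Unless $\mathrm{NP}=\mathrm{coNP}$, the question about one labelling is strictly harder, under many-one reductions, than the question about all labellings. The reason is structural: if a strongly connected network of fan-in two with $n$ agents can oscillate at all, then it can oscillate with period at most $n$.

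\paragraph{Related literature.}
Our results connect to three lines of work.

\begin{description}
\item[Conditions for Convergence] Grandi, Lorini and Perrussel (2015) and Christoff and Grossi (2017) give conditions under which binary diffusion stabilises. Their frameworks include the unanimity rule, which coincides with majority at fan-in two.

\item[Restricted Graphs] On undirected graphs, synchronous majority dynamics has period at most two (Goles and Olivos 1980). Rosenkrantz et al.\ (2021) study synchronous systems on acyclic graphs, and Eiben et al.\ (2023) study them under restrictions such as bounded treewidth. The last two papers allow local functions other than majority.

\item[Restricted Rules] Kosub (2008) classifies the existence of fixed points, and Drobyshev and Bokov (2026) the existence of attractors of a prescribed period, by the closed class containing the local rules. Such classifications do not see our threshold, since agents with two and with three influencers both apply the ternary majority function.
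\end{description}

\paragraph{Related computational models.}
An agent with two influencers is a synchronous version of the C-element of asynchronous circuit theory (Muller and Bartky 1959). Our upper bounds borrow three classical ideas: conservation of tokens on the cycles of a marked graph (Commoner et al.\ 1971), min-plus recurrences (Baccelli et al.\ 1992), and the rounding of periodic schedules (Reiter 1968). In our setting tokens can also destroy each other, which is the source of hardness.

The lower bounds have precedents too. Periodic schedules were linked to graph colouring by Barbosa and Gafni (1989) and Yeh and Zhu (2005). Encoding truth assignments by residues is due to Stockmeyer and Meyer (1973). Fink (2012) embedded \textsc{nor} circuits in a translation-invariant recurrence by putting the gates in general position. We use that idea, and add constraints that force the embedding whatever the initial labelling.

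\paragraph{Paper structure.}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:two} describes the dynamics at fan-in two. Section~\ref{sec:complexity} states and proves the complexity results. Section~\ref{sec:end} concludes.

\section{Opinion Diffusion}\label{sec:model}

\paragraph{Social Networks.}
A \emph{network} is a finite simple directed graph $(N,E)$ without loops, whose $n$ nodes are called \emph{agents}. If $(u,v)\in E$, then $u$ is an \emph{influencer} of $v$. A \emph{labelling} is a vector $x\in\{0,1\}^N$.

\begin{definition}[Fan-in]
An agent is \emph{small} if it has at most two influencers. A network has \emph{fan-in two} if all its agents are small.
\end{definition}

\paragraph{Opinion Diffusion Protocol.}
We use the protocol of Chistikov et al.\ (2020).

\begin{definition}[Synchronous Update]
The labelling $x(t+1)$ is obtained from $x(t)$ by flipping every agent that disagrees with strictly more than half of its influencers. The labelling $x(0)$ \emph{converges} if $x(t+1)=x(t)$ for some $t$.
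\end{definition}

Thus an agent with no influencer is constant, an agent with one copies it, and an agent with three takes their majority. An agent $v$ with two influencers $u,w$ satisfies
\[
x_v(t+1)=\maj\bigl(x_u(t),x_w(t),x_v(t)\bigr).
\]
In particular, an agent with one or two influencers flips exactly when all of them disagree with it.

\begin{definition}[Orbit and Rate]
An \emph{orbit} is a periodic update sequence $(x(t))_{t\in\mathbb Z}$. The \emph{rate} of an agent on an orbit is the number of its flips in one period, divided by the period.
\end{definition}

Every update sequence eventually follows an orbit. It converges if and only if all rates on that orbit are zero.

\section{Fan-in Restrictions}\label{sec:two}

Small agents can pass oscillation on, but they cannot increase its rate.

\begin{lemma}\label{l:rate}
If $u$ influences a small agent $v$, then on every orbit the rate of $v$ is at most the rate of $u$.
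\end{lemma}

\begin{proof}
When $v$ flips to the value $c$, the agent $u$ holds $c$. Consecutive flips of $v$ go to opposite values, so $u$ flips between them.
\end{proof}

A \emph{source component} is a strongly connected component with no incoming edges. It evolves independently of the rest of the network.

\begin{proposition}\label{p:source}
In a network of fan-in two, a labelling converges if and only if its restriction to every source component converges.
\end{proposition}

\begin{proof}
Every agent is reachable from a source component. If all rates in these components are zero, then all rates are zero by Lemma~\ref{l:rate}. The converse is immediate.
\end{proof}

Chistikov et al.\ (2020, Figure~3) give a non-convergent network whose components always converge in isolation. Exactly one of its agents has three influencers, and Proposition~\ref{p:source} shows that such an agent is needed.

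If every agent has at most one influencer, each source component is a single agent or a directed cycle around which opinions rotate. A labelling then converges if and only if it is constant on each such cycle. This gives the first row of the table.

\emph{For the rest of this section, the network is strongly connected, has fan-in two, and has $n\ge2$ agents.} By Lemma~\ref{l:rate}, all agents have the same rate on any given orbit.

\paragraph{Tokens.}
Put a \emph{token} on each edge whose ends disagree, and let $m_{uv}(t)\in\{0,1\}$ be the number of tokens on $(u,v)$ at time $t$. The indicator that $v$ flips in the next step is $f_v(t)=\min_{(u,v)\in E}m_{uv}(t)$. The number
\begin{equation}\label{e:token}
m_{uv}(t)+f_u(t)-f_v(t)
\end{equation}
lies in $\{0,1,2\}$, and its parity is $m_{uv}(t+1)$. When it equals $2$, we say that a \emph{collision} occurs on $(u,v)$.

\begin{lemma}\label{l:few}
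An update sequence has at most $n^2$ collisions. In particular, an orbit has none.
\end{lemma}

\begin{proof}
Sum \eqref{e:token} around a simple directed cycle. The flip indicators cancel, so the cycle loses two tokens for each collision on it and never gains any. It therefore sees at most $n/2$ collisions. There are at most $2n$ edges, and each lies on a cycle.
\end{proof}

Between collisions the dynamics is min-plus linear. Given $x(0)$, write $m_{uv}=m_{uv}(0)$ and define
\begin{equation}\label{e:minplus}
h_v(0)=0,\qquad h_v(t+1)=\min_{(u,v)\in E}\bigl(h_u(t)+m_{uv}\bigr).
\end{equation}
Put $\mu_{uv}(t)=h_u(t)+m_{uv}-h_v(t)$. Let $t^*$ be the least $t$ at which some $\mu_{uv}(t)$ lies outside $\{0,1\}$, or $\infty$ if there is none.

\begin{lemma}\label{l:linear}
For every finite $t\le t^*$, the number of flips of $v$ in the first $t$ steps is $h_v(t)$. If $t^*$ is finite, the first collision occurs in the step from $t^*-1$ to $t^*$. Otherwise there is no collision.
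\end{lemma}

\begin{proof}
Suppose that $h(t)$ counts the flips and that $t<t^*$. Then $\mu_{uv}(t)$ lies in $\{0,1\}$ and has the parity of $x_u(t)+x_v(t)$, so it equals $m_{uv}(t)$. Hence $h_v(t+1)-h_v(t)=\min_u\mu_{uv}(t)=f_v(t)$. So $h(t+1)$ counts the flips, and $\mu_{uv}(t+1)$ is the number \eqref{e:token}. Induction gives all the claims.
\end{proof}

\paragraph{Waves.}
We now characterise the networks that can oscillate.

\begin{definition}[Wave]
Given real phases $(\theta_v)_{v\in N}$, the \emph{lag} of an edge $(u,v)$ is $(\theta_u-\theta_v)\bmod 2\in[0,2)$. The phases form a \emph{wave of speed} $\rho\in(0,1]$ if every lag lies in $[\rho,1]$ and every agent has an incoming edge of lag exactly $\rho$.
\end{definition}

\begin{proposition}\label{p:wave}
A strongly connected network of fan-in two with $n\ge2$ agents has an orbit of rate $\rho>0$ if and only if it has a wave of speed $\rho$. In that case it has a non-constant orbit of period at most $n$.
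\end{proposition}

\begin{proof}
Take an orbit of rate $\rho$. By Lemmas~\ref{l:few} and~\ref{l:linear}, $t^*=\infty$ and each sequence $h_v(t)-\rho t$ is periodic. Let $\varphi_v$ be its minimum. Subtract $\rho t$ from both sides of \eqref{e:minplus} and of $h_u(t)+m_{uv}\le h_v(t)+1$, and minimise over $t$. This gives
\[
\varphi_v+\rho=\min_{(u,v)\in E}(\varphi_u+m_{uv}),\qquad \varphi_u+m_{uv}\le\varphi_v+1 .
\]
With $\theta_v=\varphi_v+x_v(0)$, the lag of $(u,v)$ is $\varphi_u+m_{uv}-\varphi_v$. So $\theta$ is a wave of speed $\rho$.

Conversely, take a wave and put $x_v(t)=\lfloor\theta_v+\rho t\rfloor\bmod 2$. If $(u,v)$ has lag $\lambda$, then $u$ disagrees with $v$ at time $t$ exactly when the interval $(\theta_v+\rho t,\ \theta_v+\rho t+\lambda]$ contains an integer. All influencers of $v$ disagree with it exactly when this holds for the least lag, $\lambda=\rho$. That is the condition $x_v(t+1)\ne x_v(t)$, so $x$ is an update sequence.

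Following edges of lag $\rho$ backwards, we find a cycle of some length $c\le n$ with $c\rho\equiv0\pmod 2$. Hence $x(t+c)=x(t)$, and each agent flips $c\rho$ times in these $c$ steps.
\end{proof}

\section{The Complexity of Checking Convergence}\label{sec:complexity}

The two problems of Chistikov et al.\ (2020) are as follows.

\begin{quote}
\textsc{Convergence}\\
\emph{Input:} A network and a labelling $x$.\\
\emph{Question:} Does $x$ converge?
\end{quote}

\begin{quote}
\textsc{Convergence guarantee}\\
\emph{Input:} A network.\\
\emph{Question:} Does some labelling fail to converge?
\end{quote}

Completeness always refers to polynomial-time many-one reductions.

\begin{theorem}\label{t:np}
On networks of fan-in two, \textsc{Convergence guarantee} is NP-complete.
\end{theorem}

\begin{theorem}\label{t:pnp}
On networks of fan-in two, \textsc{Convergence} is \PNP-complete.
\end{theorem}

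\begin{theorem}\label{t:pspace}
On networks in which one agent has three influencers and all others have at most two, both problems are PSPACE-complete. Moreover, given such a network and a labelling $x$, it is PSPACE-hard to distinguish the case that every labelling converges from the case that $x$ does not.
\end{theorem}

We first prove membership. For Theorem~\ref{t:np}, guess a source component and a labelling of it that is not fixed but recurs within $n$ steps. This is correct by Propositions~\ref{p:source} and~\ref{p:wave}.

For Theorem~\ref{t:pnp}, Proposition~\ref{p:source} lets us treat each source component with at least two agents separately. Repeated squaring of the min-plus matrix in \eqref{e:minplus} computes $h(t)$ in time polynomial in $n$ and $\log t$. So the question whether $t^*\le b$, with $b$ in binary, is in NP. If $t^*\le2^n$, find $t^*$ by binary search and restart from $x(t^*)=(x(0)+h(t^*))\bmod2$. By Lemmas~\ref{l:few} and~\ref{l:linear}, there are at most $n^2$ restarts. Once $t^*>2^n$, compute $x(2^n)=(x(0)+h(2^n))\bmod 2$. This labelling lies on the eventual orbit, so it remains to test whether it is fixed.

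For Theorem~\ref{t:pspace}, simulating $2^n$ steps from one labelling, or from each in turn, takes polynomial space.

\subsection{Ingredients for the hardness proofs}

\paragraph{Signals and equations.}
A \emph{signal} is a binary sequence indexed by time. We use the same letter for an agent and for the signal of its opinions. The \emph{delay} is $(\sigma^dS)(t)=S(t-d)$. A \emph{merge} $S_1\sqcup S_2$ is a signal $S$ with
\[
S(t)=\maj\bigl(S_1(t),S_2(t),S(t-1)\bigr).
\]
It takes the common value of its inputs when they agree, and keeps its previous value otherwise.

We specify networks by equations
\begin{equation}\label{e:wire}
S=\sigma^{d_1}S_1\sqcup\dots\sqcup\sigma^{d_k}S_k,\qquad d_1,\dots,d_k\ge k,
\end{equation}
bracketed from the left. For $k=1$ this stands for a path of $d_1$ edges from $S_1$ to $S$. For $k\ge2$, take a path of agents $c_2\to\dots\to c_k=S$. Connect $S_1$ to $c_2$ through $d_1-(k-1)$ new copying agents. For each $i\ge2$, connect $S_i$ to $c_i$ through $d_i-(k-i+1)$ new copying agents.

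Each of these connections contains a new agent, so the graph is simple and has no loops. All the agents introduced are small. The agent $c_i$ carries the merge of the first $i$ terms, $k-i$ steps early. Hence orbits of the network correspond to periodic solutions of the equations, together with their partial merges.

\paragraph{The metronome.}
Let $e$ be the signal of period four with values $0,1,1,0$ at times $0,1,2,3$. Direct inspection gives, for every $a$,
\begin{equation}\label{e:later}
\sigma^ae\sqcup\sigma^ae=\sigma^ae,\qquad \sigma^ae\sqcup\sigma^{a+1}e=\sigma^{a+1}e .
\end{equation}
The \emph{metronome} has an input agent $I$, an output agent $V$, and the equations
\[
H_1=\sigma^4V\sqcup\sigma^5V,\quad
H_3=\sigma^4V\sqcup\sigma^7V,\quad
W=\sigma^3H_1\sqcup\sigma^4H_3\sqcup\sigma^4I,\quad
V=\sigma^4V\sqcup\sigma^4W .
\]

\begin{lemma}\label{l:metro}
If $I=e$, these equations have a periodic solution with $V=e$. On every orbit of a network containing the metronome, $V$ is constant or a shift of $e$.
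\end{lemma}

\begin{proof}
For the first claim, take $H_1=\sigma e$ and $H_3=W=e$, and use \eqref{e:later}.

For the second, suppose that $V$ is not constant. Both $H_1$ and $H_3$ lie on cycles of small agents through $V$. By Lemma~\ref{l:rate}, each flips as often as $V$, that is, as many times per period as $V$ has maximal blocks of equal values.

Four consecutive equal values of $V$ would persist forever, by the last equation. So all blocks have length at most three. The agent $H_1$ can change at time $t$ only if $V(t-4)=V(t-5)$, and only to that value. It therefore flips at most once for each block of length at least two, so there are no blocks of length one.

The agent $H_3$ can change at time $t$ only if $V(t-4)=V(t-7)$. As all blocks have length two or three, this means that $\{t-6,t-5\}$ is a block. So $H_3$ flips at most once for each block of length two, and all blocks have length two.
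\end{proof}

\paragraph{Carriers.}
Small agents cannot create flips, so we store data in the timing of flips. A signal $S$ is a \emph{carrier} if $S(2j)=j\bmod2$ for all $j$. Its $j$-th \emph{bit} is $1$ if $S(2j+1)=S(2j)$, and $0$ otherwise. Thus $e$ is the carrier with all bits $0$, and $\sigma e$ is the carrier with all bits $1$.

\begin{lemma}\label{l:carrier}
Let $S,S'$ be carriers with bits $s_j,s'_j$.
\begin{enumerate}
\item[(a)] For even $d$, the signal $\sigma^{2d}S$ is a carrier with bits $s_{j-d}$.
\item[(b)] $S\sqcup S'$ is a carrier with bits $s_j\vee s'_j$.
\item[(c)] The pointwise majority $\maj(e,\sigma e,\sigma^2S)$ is a carrier with bits $\neg s_{j-1}$.
\item[(d)] If $S\sqcup\sigma^2e$ has rate $1/2$ on an orbit, then all bits of $S$ are $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. In (b), the inputs agree at time $2j$, and the merge changes at time $2j+1$ exactly when both inputs do.

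In (c), $e$ and $\sigma e$ agree at even times and disagree at odd times. So the majority is a carrier, and its value at time $2j+1$ is $S(2j-1)$. This equals $j\bmod 2$ exactly when $s_{j-1}=0$.

In (d), $\sigma^2e$ is the complement of $e$. It agrees with $S$ only at the times $2j+1$ with $s_j=1$, and the merge can change only then. By periodicity, rate $1/2$ requires $s_j=1$ for all $j$.
\end{proof}

\paragraph{Least solutions of periodic constraints.}
A \emph{periodic system} consists of tables $\beta_i:\mathbb Z/p_i\mathbb Z\to\{0,1\}$ for $1\le i\le r$, and one more table $\gamma:\mathbb Z/p_1\mathbb Z\to\{0,1\}$, all written out in full. A \emph{solution} is an integer $k\ge0$ with $\beta_i(k)=1$ for all $i$.

\begin{lemma}\label{l:least}
Given a periodic system that has a solution, it is \PNP-hard to decide whether its least solution $k^*$ satisfies $\gamma(k^*)=1$.
\end{lemma}

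\begin{proof}
Krentel (1988) proved it \PNP-complete to decide whether a Boolean formula is satisfiable and has a $1$ in the last position of its lexicographically greatest satisfying assignment. Allowing the all-zero assignment does not change the answer. Now negate the variables and convert to 3-CNF, putting the auxiliary variables last in the order. It follows that it is \PNP-hard to decide whether a designated variable is $0$ in the least satisfying assignment of a satisfiable 3-CNF $\psi(y_1,\dots,y_\nu)$.

Split the first $3\nu^2$ primes into $\nu$ groups of size $3\nu$. Let $\Pi_j\ge8^\nu$ be the product of group $j$, let $\Pi=\prod_j\Pi_j$, and put
\[
w_j=\frac{\Pi}{\Pi_j}\left\lfloor\frac{\Pi_j}{3^j}\right\rfloor,\qquad \kappa(y)=\sum_jy_jw_j .
\]
Then $\frac12 3^{-j}<w_j/\Pi\le3^{-j}$. Hence $w_j>\sum_{i>j}w_i$ and $\sum_jw_j<\Pi$. So $\kappa$ maps assignments into $[0,\Pi)$ and is strictly increasing in the lexicographic order.

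For a prime $p$ in group $j$ we have $\kappa(y)\equiv y_jw_j\pmod p$. Since $\Pi_j\nmid w_j$, some prime $q_j$ in this group does not divide $w_j$. Define $y_j(k)=0$ if $q_j\mid k$, and $y_j(k)=1$ otherwise. This decodes $\kappa(y)$ to $y$. Impose the following constraints on $k$:
\begin{itemize}
\item $k\equiv y_j(k)w_j\pmod p$, for each $j$ and each prime $p$ in group $j$;
\item for each clause of $\psi$, the assignment $y(k)$ satisfies that clause.
\end{itemize}
Each constraint depends only on $k$ modulo a product of at most three of our primes, so its table has polynomial size. By the Chinese remainder theorem, the solutions are the $k\ge0$ congruent modulo $\Pi$ to $\kappa(y)$ for some satisfying $y$. Thus $y(k^*)$ is the least satisfying assignment.

Finally, let $y_j$ be the designated variable. Add an always-true first constraint with modulus $p_1=q_j$, and put $\gamma(k)=1-y_j(k)$.
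\end{proof}

\paragraph{NOR networks.}
A \emph{\textsc{nor} network} has gates $1,\dots,r$, with $r\ge2$, and wires $q\to p$ between distinct gates. A \emph{run} is a sequence $y(0),y(1),\dots$ in $\{0,1\}^r$ with $y_p(k+1)=\neg\bigvee_{q\to p}y_q(k)$. It is \emph{safe} if $y_1(k)=y_2(k)=1$ for all $k$. The next lemma is a standard dual rail construction, like the one used by Chistikov et al.

\begin{lemma}\label{l:nor}
Let $\mathcal L\in\mathrm{PSPACE}$. From a word $w$ one can compute in polynomial time a \textsc{nor} network and a state $y(0)$ with the following properties. If $w\in\mathcal L$, then no run is safe. If $w\notin\mathcal L$, then the run from $y(0)$ is safe.
\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine for $\mathcal L$. Encode its configurations on $w$ by $s$ bits, one of which flags acceptance, and append an $s$-bit counter. Let $\Phi$ increment the counter and advance the machine, with a fixed convention for halted or malformed configurations. When the counter overflows, $\Phi$ restores the initial configuration. If $w\in\mathcal L$, every trajectory of $\Phi$ raises the flag. Otherwise the trajectory from the initial configuration never does.

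Encode each bit $z$ by the pair $(z,\neg z)$. By De Morgan's laws, a layered \textsc{and}/\textsc{or} circuit of polynomial size computes $\Phi$ on these codes. Attach two more layered monotone circuits to its input layer. The first tests that every pair contains a $1$. The second tests that some pair is $(1,1)$ or the flag is raised.

Replace each layer of gates by two layers of \textsc{nor} gates, using $a\vee b=\neg\neg(a\vee b)$ and $a\wedge b=\neg(\neg a\vee\neg b)$. Identify the outputs of the circuit for $\Phi$ with its inputs, and let $\delta\ge2$ be its depth. Gate $1$ is the output of the first test, and gate $2$ negates the output of the second.

In a safe run, the input layer always holds a valid code without the flag. Sampling it every $\delta$ steps gives a trajectory of $\Phi$, so $w\notin\mathcal L$. Conversely, let $w\notin\mathcal L$. In $y(0)$, give the input layer the initial code, and give every other gate its value on that input. The input layer then only ever holds codes from the initial trajectory, so the run is safe.
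\end{proof}

\paragraph{A single recurrence.}
We will have only one agent that can negate bits, so it must evaluate all the gates in turn. Given a \textsc{nor} network, put
\[
a_i=4ri^2+2i+1\quad(1\le i\le r),\qquad \ell=8a_r+1 .
\]
These numbers are odd. For $p\ne q$, the difference $a_p-a_q$ determines $p-q$, by reduction modulo $4r$, and then determines $p+q$. As $\ell>2a_r$, it follows that
\begin{equation}\label{e:sidon}
\text{each nonzero residue modulo $\ell$ equals $a_p-a_q$ for at most one pair $(p,q)$.}
\end{equation}
Define two sets of odd numbers:
\[
D=\{\ell+a_p-a_q: q\to p\text{ is a wire}\},\qquad
B=\{b\text{ odd}:2\ell<b<4\ell\}\setminus\{2\ell+a_1,\dots,2\ell+a_r\}.
\]
Consider two binary sequences: $\xi$, meant to list the gate values, and $\tau$, meant to mark the start of each simulated step. We require the recurrences
\begin{equation}\label{e:rec}
\tau_j=\tau_{j-2\ell},\qquad
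\xi_j=\neg\Bigl(\bigvee_{d\in D}\xi_{j-d}\ \vee\ \bigvee_{b\in B}\tau_{j-b}\Bigr),
\end{equation}
and the truth of four clauses:
\[
C_1(j)=\bigvee_{i=0}^{\ell-1}\tau_{j-2i},\qquad
C_2(j)=\bigvee_{i=1}^{\ell-1}\xi_{j-2i},\qquad
C_{2+g}(j)=\xi_{j+\ell+a_g}\vee\bigvee_{i=1}^{\ell-1}\tau_{j-2i}\quad(g=1,2).
\]
The clauses have no negations and all their offsets are even, so small agents will be able to test them.

\begin{lemma}\label{l:rec}
\begin{enumerate}
\item[(a)] Given a safe run, put $\tau_j=1$ exactly when $\ell\mid j$. Put $\xi_{k\ell+a_i}=y_i(k)$, and $\xi_j=0$ for all other $j\ge0$. Then \eqref{e:rec} and the four clauses hold for all $j\ge4\ell$.
\item[(b)] If two sequences indexed by $\mathbb Z$ satisfy \eqref{e:rec} and the four clauses for all $j$, then there is a safe run.
\end{enumerate}
\end{lemma}

\begin{proof}
We first interpret \eqref{e:rec} when $\tau$ is the indicator of one residue class $c$ modulo $\ell$. The odd numbers between $2\ell$ and $4\ell$ represent each residue modulo $\ell$ once. So the disjunction over $B$ is $0$ exactly at the \emph{gate positions} $j=c+k\ell+a_i$, and \eqref{e:rec} makes $\xi$ vanish elsewhere.

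At a gate position, the wire $q\to p$ contributes the entry of $\xi$ with index $c+(k-1)\ell+a_i-a_p+a_q$. This index is a position of gate $g$ only if $a_i-a_g\equiv a_p-a_q\pmod\ell$. By \eqref{e:sidon}, that means $(i,g)=(p,q)$. So at gate positions, \eqref{e:rec} says exactly that the values $y_i(k)=\xi_{c+k\ell+a_i}$ follow the update rule of the \textsc{nor} network.

(a) The recurrences hold by the above, with $c=0$. Among the residues modulo $2\ell$ of either parity, $\tau$ is $1$ on exactly one, and gates $1$ and $2$ make $\xi$ constantly $1$ on two. This gives $C_1$ and $C_2$. The clause $C_{2+g}(j)$ holds through its first term if $\ell\mid j$, and through one of the others if not.

(b) Suppose that $\tau_c=1$. By \eqref{e:rec} and the definition of $B$,
\begin{equation}\label{e:support}
\text{if $j-c$ is odd and $\xi_j=1$, then $j\equiv c+a_p\pmod{2\ell}$ for some $p$.}
\end{equation}
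Suppose also that $\tau_{c'}=1$, where $c'$ has the parity of $c$ and $c'\not\equiv c\pmod{2\ell}$. Then $c'\not\equiv c\pmod\ell$. Every $j$ of the opposite parity with $\xi_j=1$ satisfies $j\equiv c+a_p\equiv c'+a_q\pmod{2\ell}$ for some $p,q$. By \eqref{e:sidon}, all such $j$ lie in a single class modulo $2\ell$. Then $C_2$ fails at some index of that parity, a contradiction.

Together with $C_1$, this shows that $\tau$ is $1$ on exactly one even class $c$ and one odd class $c'$ modulo $2\ell$. For $g=1,2$, the clause $C_{2+g}(c)$ now forces $\xi_{c+\ell+a_g}=1$. This index is even, so \eqref{e:support}, applied to $c'$, gives a gate $p_g$ with
\[
a_g-a_{p_g}\equiv c'-c\pmod\ell .
\]
The pairs $(1,p_1)$ and $(2,p_2)$ are distinct, so $c'\equiv c\pmod\ell$ by \eqref{e:sidon}. Thus $\tau$ is the indicator of one class modulo $\ell$, and $y_i(k)=\xi_{c+k\ell+a_i}$ is a run. The clauses $C_3$ and $C_4$ at $j=c+(k-1)\ell$ give $y_1(k)=y_2(k)=1$.
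\end{proof}

\subsection{Hardness proofs}

In each reduction, the number of terms and all the delays are polynomially bounded. So the network can be built in polynomial time.

\paragraph{Proof of Theorem~\ref{t:np}.}
We reduce from 4-colourability, which is NP-complete (Garey and Johnson 1979). Let $\Gamma$ be a graph with $m\ge1$ edges and no isolated vertices.

A \emph{relay} from $S$ is a new agent $O$ with the equation $O=\sigma^4O\sqcup\sigma^4S$. If $S=\sigma^ae$, then by \eqref{e:later} both $O=\sigma^ae$ and $O=\sigma^{a+1}e$ are solutions. A \emph{link} consists of three relays in series. If its input is a shift of $e$, its output can be any shift of $e$.

Take a metronome. For each vertex $u$ of $\Gamma$, let $Y_u$ be the output of a new link from $V$. For each edge $uv$, oriented arbitrarily, put
\[
K_{uv}=\sigma^4Y_u\sqcup\sigma^6Y_v ,
\]
and let $K'_{uv}$ be the output of a new link from $K_{uv}$. Finally put $I=\bigsqcup_{uv}\sigma^{4m}K'_{uv}$. The network is strongly connected and has fan-in two.

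Suppose that $\chi$ is a proper colouring with values in $\mathbb Z/4\mathbb Z$. Set $V=e$ and $Y_u=\sigma^{\chi(u)}e$. The two terms of $K_{uv}$ are shifts of $e$ whose exponents differ by $0$ or $\pm1$ modulo $4$. So $K_{uv}$ is a shift of $e$, and we can choose $K'_{uv}=e$. Then $I=e$, and Lemma~\ref{l:metro} completes a non-constant orbit.

Conversely, take a non-constant orbit. All agents have the same positive rate, which is $1/2$ by Lemma~\ref{l:metro}. Proposition~\ref{p:wave} gives a wave $\theta$ of speed $1/2$. Every edge into a copying agent has lag $1/2$, so the two influencers of $K_{uv}$ have phases $\theta_{Y_u}-3/2$ and $\theta_{Y_v}-5/2$ modulo $2$. Both edges into $K_{uv}$ have lag in $[1/2,1]$. Hence
\[
(\theta_{Y_u}-\theta_{Y_v})\bmod2\in[1/2,\,3/2],
\]
and $\chi(u)=\lfloor2\theta_{Y_u}\rfloor\bmod4$ is a proper colouring. \qed

\paragraph{Proof of Theorem~\ref{t:pnp}.}
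Take a periodic system as in Lemma~\ref{l:least}. The network will test $k=0,1,2,\dots$ in turn while two pulses circulate on a cycle. At the first solution, the pulses are either erased or fused into one pulse that survives all later tests.

Put $\alpha_1=\neg(\beta_1\wedge\gamma)$, put $\alpha_i=\neg\beta_i$ for $i>1$, and let $L=r+12$. The equations are
\[
G_i=\sigma^{Lp_i}G_i\sqcup\sigma^8A\quad(1\le i\le r),\qquad
U=\bigsqcup_{i=1}^r\sigma^rG_i,\qquad
A=\sigma^LA\sqcup\sigma^2U .
\]
This network is strongly connected and has fan-in two.

Cut the signals into \emph{frames} of length $L$. Frame $k$ starts at time $kL$ for $G_i$, at $kL+r$ for $U$, and at $kL+r+2$ for $A$. We use the following frames, each padded with zeros to length $L$, where $a,b\in\{0,1\}$:
\[
\begin{array}{rcl@{\qquad}rcl}
P(a,b)&=&0\,1\,a\,0\,b\,1\,a\,0, & Q(a)&=&0\,1\,1\,1\,1\,1\,a\,0,\\
R&=&0\,0\,1\,1\,0\,0\,1\,1, & R'&=&0\,0\,1\,1\,1\,1\,1\,1,\\
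F&=&1\,1\,0\,0\,1\,1\,0\,0, & F'&=&1\,1\,1\,1\,1\,1\,0\,0.
\end{array}
\]
All of them end in $0$ after padding, so merges can be computed frame by frame, starting from the value $0$. Reading from left to right gives
\[
\begin{array}{l@{\qquad}l}
P(a,b)\sqcup P(a',b')=P(a\vee a',\,b\wedge b'), & Q(a)\sqcup Q(a')=Q(a\vee a'),\\
P(a,b)\sqcup F=P(a,b), & P(a,b)\sqcup F'=Q(a)\sqcup F'=Q(a),\\
P(1,0)\sqcup R=R, & P(1,1)\sqcup R=R',\\
P(0,1)\sqcup R=0^L, & Q(a)\sqcup R'=R'.
\end{array}
\]

Suppose that frame $k-1$ of $A$ is $R$ or $R'$. The equation for $A$ then makes its frame $k$ begin with $00$. During frame $k$ of $G_i$, the term $\sigma^8A$ supplies frame $k-1$ of $A$ without its first two symbols, followed by this $00$. That word is $F$ or $F'$, respectively. So frame $k$ is computed as follows:
\begin{itemize}
\item $G_i$ merges its own frame $k-p_i$ with $F$ or $F'$, respectively;
\item $U$ merges the frames $k$ of all the $G_i$;
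\item $A$ merges frame $k$ of $U$ with its own frame $k-1$.
\end{itemize}

We start the network at time $-1$. Load the path from $G_i$ back to itself with a past in which frame $k$ was $P(\alpha_i(k),\beta_i(k))$, for $-p_i\le k<0$. Load the paths leaving $A$ with a past in which frame $-1$, starting at time $-10$, was $R$ and all earlier values were $0$. Give all other agents the value $0$.

By induction, for $0\le k\le k^*$, frame $k-1$ of $A$ is $R$ and frame $k$ of $G_i$ is $P(\alpha_i(k),\beta_i(k))$. Indeed, for $k<k^*$ some $i$ has $\beta_i(k)=0$ and $\alpha_i(k)=1$. Then $U$ has frame $P(1,0)$, and $A$ repeats $R$.

At $k=k^*$, the frame of $U$ is $P(\neg\gamma(k^*),1)$. If $\gamma(k^*)=1$, then $A$ has frame $0^L$ and stays $0$ forever. By Lemma~\ref{l:rate}, the whole network converges. If $\gamma(k^*)=0$, then $A$ has frame $R'$. All later frames of $G_i$ and $U$ have the form $Q(a)$, and $A$ repeats $R'$ forever. Thus the labelling converges if and only if $\gamma(k^*)=1$. \qed

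\paragraph{Proof of Theorem~\ref{t:pspace}.}
Let $\mathcal L\in\mathrm{PSPACE}$. Given $w$, take the \textsc{nor} network of Lemma~\ref{l:nor}, together with $\ell$, $D$, $B$ and the four clauses. Take a metronome and add
\[
T=\sigma^{4\ell}T\sqcup\sigma^4V,\qquad
Z=\bigsqcup_{d\in D}\sigma^{2(d-1)}X\ \sqcup\ \bigsqcup_{b\in B}\sigma^{2(b-1)}T,\qquad
X=\maj(\sigma^4V,\sigma^5V,\sigma^2Z).
\]
The agent $X$ has three influencers. They are the last agents of paths of three and four copying agents from $V$, and one copying agent from $Z$. The equation for $Z$ has at most $r^2+\ell\le9a_r+1$ terms and all its delays are at least $14a_r$, so it has the form \eqref{e:wire}.

For each clause $C_i$, let $U_i$ merge one signal for each of its terms: $\sigma^{2(f+4\ell)}X$ for a term $\xi_{j-f}$, and $\sigma^{2(f+4\ell)}T$ for a term $\tau_{j-f}$. There are at most $\ell$ terms, and each offset $f$ is even and greater than $-2\ell$. So this too has the form \eqref{e:wire}. Close the network with
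\[
J_i=\sigma^4U_i\sqcup\sigma^2V\quad(1\le i\le4),\qquad I=\bigsqcup_{i=1}^4\sigma^6J_i .
\]
The network is strongly connected, and every agent other than $X$ is small.

\smallskip\noindent\emph{If $w\notin\mathcal L$, we can compute a labelling that does not converge.}
Apply Lemma~\ref{l:rec}(a) to the safe run from $y(0)$. Set $V=e$, and let $X$ and $T$ be the carriers with bits $\xi$ and $\tau$. Define $Z$ and the $U_i$ by their equations. The following statements hold at all times beyond a fixed multiple of $\ell$.

By Lemma~\ref{l:carrier}(a)--(c), the equations for $T$ and $X$ reduce to \eqref{e:rec}, so they are satisfied. The $j$-th bit of $U_i$ is $C_i(j-4\ell)=1$, so $U_i=\sigma e$. Then $J_i=\sigma^2e$ and $I=e$ by \eqref{e:later}, and Lemma~\ref{l:metro} supplies the remaining signals of the metronome.

We have described an update sequence in which $V$ flips forever. Its labelling $x$ at a suitable time $O(\ell)$ depends on only a constant number of states of the run. So $x$ is computable in polynomial time.

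\smallskip\noindent\emph{If some labelling does not converge, then $w\notin\mathcal L$.}
Take a non-constant orbit. If $V$ were constant, two influencers of $X$ would always hold its value, so $X$ would be constant. Every other agent is small and reachable from $V$, so it would be constant by Lemma~\ref{l:rate}. Hence $V$ is not constant. By Lemma~\ref{l:metro}, we may shift time so that $V=e$.

Each $J_i$ lies on a cycle of small agents through $V$. So does $T$, by way of $U_1$ and $J_1$. By Lemma~\ref{l:rate}, all these agents have rate $1/2$.

At times $2j-1$ and $2j$, the signal $\sigma^4V=e$ equals $j\bmod2$. In these two steps, $T$ can therefore change at most once, and only to that value. As its rate is $1/2$, it does so for every $j$. Thus $T$ is a carrier. The signal $X$ is also a carrier, since $\sigma^4V$ and $\sigma^5V$ both equal $j\bmod 2$ at time $2j$.

Let $\tau$ and $\xi$ be the bits of $T$ and $X$. By Lemma~\ref{l:carrier}(a)--(c), they satisfy \eqref{e:rec}, and $U_i$ is a carrier whose $j$-th bit is $C_i(j-4\ell)$. Since $J_i$ has rate $1/2$, Lemma~\ref{l:carrier}(d) shows that all these bits are $1$. Lemma~\ref{l:rec}(b) gives a safe run, so $w\notin\mathcal L$.

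\smallskip
Thus every labelling converges if $w\in\mathcal L$, and $x$ does not converge if $w\notin\mathcal L$. The reduction computes $x$ from the first states of the run by the same formulas in either case. This proves the last statement of the theorem. Since PSPACE is closed under complement, both problems are PSPACE-hard. \qed

\section{Conclusions}\label{sec:end}

At fan-in two, no agent can oscillate faster than its influencers. Within a source component, the dynamics is then min-plus linear apart from at most $n^2$ collisions. Following those collisions from a given labelling makes \textsc{Convergence} \PNP-complete. For \textsc{Convergence guarantee} it is enough to find a wave, which is NP-complete. One agent with a third influencer supplies negation for data stored in the timing of flips, and this makes both problems PSPACE-complete.

Two questions remain. First, our reductions use long paths that cross freely, and we do not know whether the same classification holds for planar networks. Second, the hardness in Theorem~\ref{t:pnp} relies on carefully chosen labellings. It would be interesting to determine the complexity of convergence at fan-in two when the initial opinions are random.

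\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Baccelli, F.; Cohen, G.; Olsder, G.~J.; and Quadrat, J.-P. 1992. \emph{Synchronization and Linearity}. Wiley.
\item Barbosa, V.~C., and Gafni, E. 1989. Concurrency in heavily loaded neighborhood-constrained systems. \emph{ACM Transactions on Programming Languages and Systems} 11(4).
\item Chistikov, D.; Lisowski, G.; Paterson, M.; and Turrini, P. 2020. Convergence of opinion diffusion is PSPACE-complete. In \emph{AAAI}.
\item Christoff, Z., and Grossi, D. 2017. Stability in binary opinion diffusion. In \emph{LORI}.
\item Commoner, F.; Holt, A.~W.; Even, S.; and Pnueli, A. 1971. Marked directed graphs. \emph{Journal of Computer and System Sciences} 5(5).
\item Drobyshev, A., and Bokov, G. 2026. A complete complexity dichotomy for cyclic attractor detection in Boolean networks with restricted local rules. arXiv:2606.30270.
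\item Eiben, E.; Ganian, R.; Hamm, T.; and Korchemna, V. 2023. A structural complexity analysis of synchronous dynamical systems. In \emph{AAAI}.
\item Fink, A. 2012. Lattice games without rational strategies. \emph{Journal of Combinatorial Theory, Series A} 119(2).
\item Garey, M.~R., and Johnson, D.~S. 1979. \emph{Computers and Intractability}. Freeman.
\item Goles, E., and Olivos, J. 1980. Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics} 30(2).
\item Grandi, U.; Lorini, E.; and Perrussel, L. 2015. Propositional opinion diffusion. In \emph{AAMAS}.
\item Kosub, S. 2008. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. \emph{Mathematics in Computer Science} 1(3).
\item Krentel, M.~W. 1988. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36(3).
\item Muller, D.~E., and Bartky, W.~S. 1959. A theory of asynchronous circuits. In \emph{International Symposium on the Theory of Switching}.
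\item Reiter, R. 1968. Scheduling parallel computations. \emph{Journal of the ACM} 15(4).
\item R\'ios-Wilson, M., and Theyssier, G. 2022. Intrinsic simulations and universality in automata networks. arXiv:2209.09527.
\item Rosenkrantz, D.~J.; Marathe, M.~V.; Ravi, S.~S.; and Stearns, R.~E. 2021. Synchronous dynamical systems on directed acyclic graphs: Complexity and algorithms. In \emph{AAAI}.
\item Stockmeyer, L.~J., and Meyer, A.~R. 1973. Word problems requiring exponential time. In \emph{STOC}.
\item Yeh, H.-G., and Zhu, X. 2005. Resource-sharing system scheduling and circular chromatic number. \emph{Theoretical Computer Science} 332.
\end{list}

\end{document}
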